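# An Extrapolated Parallel Proximal Method: Linear Convergence from Almost Every Starting Point on Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splitting methods of Douglas-Rachford type converge linearly under an error bound, and may converge sublinearly without one. We show that no error bound is needed if the iteration is anchored at its starting point and a prescribed linear combination of the iterates is returned. For every subanalytic (for instance semialgebraic) nonexpansive operator on a Euclidean space which has a fixed point, and for almost every starting point, the method comes within distance $\epsilon$ of a fixed point after $O(\log(1/\epsilon))$ evaluations. The implied constant depends on the operator and on the starting point. The method stores a fixed number of vectors, and its parameters can be selected automatically. It yields a linearly convergent parallel algorithm for solvable subanalytic monotone inclusions. For finite dimensional convex problems with globally subanalytic subdifferentials, which include all semidefinite programs, a variant converges linearly from almost every starting point as soon as a minimizer exists, even if there is a duality gap. This variant requires three integer parameters to be chosen suitably for the problem and the starting point.

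**Keywords:** Monotone operators, convex optimization, parallel algorithms, linear convergence, extrapolation, subanalytic sets.

**Mathematical Subject Classifications:** 47H05, 47H09, 65B05, 65K10, 90C25.

## 1 Introduction

Parallel proximal methods handle each term of a convex objective separately and reconcile the results by a linear step. Their typical target is the problem

$$\underset{y\in E}{\text{minimize}}\quad \sum_{i=1}^m f_i(L_iy) \tag{1.1}$$

where $E$ is a linear subspace, the $L_i$ are linear operators, and the $f_i$ are proper lower semicontinuous convex functions. Pesquet and Pustelnik [24] introduced an inertial algorithm for (1.1) which contains the methods of [11] and [26]. It applies more generally to the inclusion

$$\text{find}\quad \widetilde y\in\operatorname{zer}\Big(\sum_{i=1}^m\omega_iL_i^*\circ A_i\circ L_i+N_E\Big) \tag{1.2}$$

where the $A_i$ are maximally monotone, the $\omega_i$ are positive, and $N_E$ is the normal cone operator of $E$.

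This theory has two restrictions. The first concerns speed. The linear rate of [24, Proposition 3.6] requires a strictly contractive reflection, whereas the corresponding reflection in the parallel algorithm is an isometry. Linear rates have since been obtained for methods of this family under error bounds [18], in linear programming [1], and in semidefinite programming under strict complementarity [17]. For linear programs, see also the first-order method of [9]. General semialgebraic data only satisfy Hölder error bounds, which give polynomial rates [7, 22], and the iterates can indeed converge that slowly. The second restriction is the qualification condition which links (1.1) to (1.2). Without it, the Douglas-Rachford operator may have no fixed point although (1.1) has a solution [25].

We remove both restrictions for subanalytic problems in finite dimension. If $T$ denotes one iteration of the algorithm, the basic modification is

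$$z_{n+1}=(1-s_n)Tz_n+s_nz_0,\qquad \widehat z=\sum_{j=0}^k\theta_jz_{n_j}, \tag{1.3}$$

with explicit $s_n$, $\theta_j$ and $n_j$. The recursion is that of Halpern [14], and the sum is a Richardson extrapolation. The following results hold for almost every starting point.

- If $T$ is nonexpansive and subanalytic and has a fixed point, then (1.3), with two suitable integer parameters, has error $O(2^{-k})$ after $O(k)$ evaluations of $T$ (Corollary 3.6). An automatic selection of the parameters preserves linear convergence (Proposition 3.7).
- Every solvable inclusion (1.2) with subanalytic operators can be solved at a linear rate, using the same resolvents and least squares step as in [24] (Proposition 4.1).
- If the subdifferentials $\partial f_i$ are globally subanalytic and (1.1) has a solution, a variant with three suitable integer parameters converges linearly, without any qualification condition (Proposition 5.2). We have no automatic selection rule in this case.

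The starting point of the proof is classical. The fixed point of $(1-s)T+sz_0$ is a convergent power series in a root of $s$. Such expansions go back to Bewley and Kohlberg [5], see also [3, 6], and extrapolation along a path of solutions is used in [2, 20]. However, computing $k$ points of this path to $k$ digits by fixed point iterations takes of the order of $k^2$ evaluations. Our iterates do not approximate the path to this accuracy: they lag behind it. We show that the lag itself is, up to an exponentially small error, a holomorphic function of the same root of $s$ which vanishes at zero. One extrapolation therefore removes both the regularization and the lag. The exponential estimate uses the technique of shrinking complex domains from averaging theory [21].

These results are asymptotic. The rate depends on the problem and the starting point, and we give no a priori bound for it. Cutting plane methods also reduce the residual linearly in finite dimension [15], but they maintain a matrix or a polytope. By contrast, (1.3) stores three vectors and computes no scalar product.

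Section 2 fixes the notation. Section 3 studies the extrapolated iteration. Sections 4 and 5 apply it to Problems (1.2) and (1.1). Section 6 compares the rate with lower bounds, and Section 7 gives examples.

## 2 Notation

All spaces are finite dimensional real Hilbert spaces, and "almost every" refers to Lebesgue measure. The complexification of a space $\mathcal X$, with its Hermitian norm, is $\mathcal X_{\mathbb C}$. A function is holomorphic *near* a set if it is holomorphic on an open set containing it. We write $J_A$ for the resolvent of $A$, $\operatorname{prox}_f$ for the proximity operator of $f$, and $P_C$ for the projection onto $C$; see [4].

In (1.1) and (1.2), $E\subset\mathcal G$ and $L_i\colon\mathcal G\to\mathcal H_i$. The space $\boldsymbol{\mathcal H}=\mathcal H_1\times\cdots\times\mathcal H_m$ carries the norm $|||\boldsymbol x|||=(\sum_i\omega_i\|x_i\|^2)^{1/2}$ and the scalar product $\langle\langle\cdot\mid\cdot\rangle\rangle$. We set $\boldsymbol Ly=(L_iy)_{1\le i\le m}$ and $\boldsymbol D=\boldsymbol L(E)$. We assume that $\boldsymbol L$ is injective on $E$. As in [24], this can always be arranged by appending a zero term with $L_{m+1}=\operatorname{Id}$. The least squares operator

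$$Q\colon\boldsymbol{\mathcal H}\to E\colon\boldsymbol x\mapsto\underset{y\in E}{\operatorname{argmin}}\ \sum_{i=1}^m\omega_i\|L_iy-x_i\|^2 \tag{2.1}$$

is then linear, and $Q\boldsymbol Ly=y$ for $y\in E$. We write $P=P_{\boldsymbol D}=\boldsymbol LQ$ and $P^\perp=\operatorname{Id}-P$.

A *restricted analytic function* agrees on $[-1,1]^j$ with a function which is real analytic near this cube, and is zero elsewhere. The *globally subanalytic* sets form the smallest class which contains the semialgebraic sets and the graphs of these functions, and is stable under finite unions, complements, products and linear maps. Hence a set described by a first-order formula involving such sets is again globally subanalytic. A set is *subanalytic* if its intersection with every ball is globally subanalytic. An operator has one of these properties if its graph does. Sums and compositions of continuous subanalytic maps between whole spaces are subanalytic.

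We use two known facts.

- **(F1)** [13] If $\psi\colon\,]0,1[\,\to\,]0,+\infty[$ is globally subanalytic, there is an integer $r\ge1$ such that $\psi(\alpha)>\alpha^r$ for all small $\alpha$.
- **(F2)** [12, Corollary 2.15] Call *term* a function built from coordinates and constants by finitely many sums, products, inverses, roots and restricted analytic functions, with $0^{-1}=0$ and $\sqrt[j]{x}=0$ for $x<0$. For every globally subanalytic $g\colon\mathbb R^d\to\mathbb R$, there are finitely many terms such that, at each point, $g$ equals one of them.

The subdifferential of a semialgebraic convex function is globally subanalytic. This covers $\ell_p$ norms with rational $p$, total variation, the nuclear norm, and the indicator functions of polyhedra and of second-order and semidefinite cones. The subdifferentials of $-\log\det$ and of the Poisson data fidelity are semialgebraic too. Those of the entropy and of finite real analytic convex functions, such as the logistic loss, are subanalytic.

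## 3 An extrapolated anchored iteration

We work with a family of contractions, of which the main example is $F(s,z)=(1-s)Tz$ with $T$ nonexpansive.

**Assumption 3.1** The map $F\colon\,]0,1[\,\times\mathcal X\to\mathcal X$ is continuous and globally subanalytic, and each $F(s,\cdot)$ is $(1-s)$-Lipschitz continuous. Denoting by $R(s,a)$ the unique solution $z$ of

$$z=F(s,z)+sa, \tag{3.1}$$

one of the following holds as $s\downarrow0$:

(a) $\nu=1$ and $R(s,0)$ is bounded;

(b) $\nu=2$ and $sR(s,0)\to0$.

It follows from (3.1) that $R$ is continuous and globally subanalytic, and that each $R(s,\cdot)$ is nonexpansive. In particular, the condition on $R(s,0)$ also holds for every $R(s,a)$.

The first lemma describes $R$ when the anchor $a$ is allowed to move.

**Lemma 3.2** *Under Assumption 3.1, there is an integer $q_0\ge1$ such that, for almost every $a\in\mathcal X$, there exist $\overline s\in\,]0,1[$ and $\eta>0$ with the following property. For every positive multiple $q$ of $q_0$, setting $\rho=\overline s^{1/q}$, we have*

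$$R(\sigma^q,b)=\zeta(\sigma)+G(\sigma,b)\qquad(0<\sigma\le\rho,\ b\in\mathcal X,\ \|b-a\|\le\eta), \tag{3.2}$$

*where:*

(i) *$G$ is holomorphic near $\{(\sigma,b)\in\mathbb C\times\mathcal X_{\mathbb C}\mid|\sigma|\le\rho,\ \|b-a\|\le\eta\}$. On this set, $G(\sigma,a)=0$ and $G(\sigma,\cdot)$ is $2$-Lipschitz continuous.*

(ii) *$\zeta$ is holomorphic near $\{|\sigma|\le\rho\}$ except for a possible pole at $0$, and $|\sigma|^{(\nu-1)q}(\|\zeta(\sigma)\|+\|\zeta'(\sigma)\|)$ is bounded for $0<|\sigma|\le\rho$.*

*Proof.* We apply the Puiseux theorem with parameters (Proposition A.1 in the appendix). It gives $q_0$ such that, for almost every $a$,
$$R(\sigma^{q_0},b)=\sigma^{-e}H(\sigma,b)$$
for real $(\sigma,b)$ close to $(0,a)$ with $\sigma>0$. Here $e\in\mathbb N$ and $H$ is holomorphic near $(0,a)$. Set
$$\zeta(\sigma)=\sigma^{-e}H(\sigma,a),\qquad G(\sigma,b)=\sigma^{-e}\big(H(\sigma,b)-H(\sigma,a)\big).$$

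For real $b$ and $\sigma>0$, we have $\|G(\sigma,b)\|\le\|b-a\|$. The coefficients of the negative powers of $\sigma$ in $G$ therefore vanish for real $b$, hence for complex $b$. So $G$ is holomorphic near $(0,a)$.

For small $\sigma>0$, $\partial_bG(\sigma,a)$ is a real operator of norm at most $1$, and it has the same norm on $\mathcal X_{\mathbb C}$. By continuity, $\|\partial_bG\|\le2$ near $(0,a)$. This proves (3.2) and (i) for $q=q_0$ and small $\overline s,\eta$. For a multiple $q$, replace $\sigma$ by $\sigma^{q/q_0}$.

Finally, $\zeta$ has no pole if $\nu=1$, and has a pole of order at most $q-1$ if $\nu=2$. This gives (ii). □

The method depends on integers $q\ge1$ and $\tau\ge2$, and on an integer $k\ge1$ which sets the accuracy. Its coefficients are

$$K=\nu q,\qquad \ell=20\lceil\log_2(50K)\rceil,\qquad M=\ell\tau^\nu, \tag{3.3}$$

$$s_n=\frac1\tau\Big(1+\frac n{Mk}\Big)^{-1/\nu},\qquad \theta_j=\prod_{\substack{0\le i\le k\\ i\ne j}}\Big(1-\Big(\frac{2k+i}{2k+j}\Big)^{1/K}\Big)^{-1}\quad(0\le j\le k). \tag{3.4}$$

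Put $h=1/(\ell k)$ and $\sigma_n=s_n^{1/q}$. Then $\sigma_n^{-K}=\tau^\nu+nh$, so that

$$\sigma_{n+1}=\phi(\sigma_n),\qquad\text{where}\quad\phi(\sigma)=\sigma(1+h\sigma^K)^{-1/K}. \tag{3.5}$$

The map $\phi$ does not depend on $\tau$.

The next lemma is the key step. It constructs a curve which the iteration leaves invariant up to an exponentially small error.

**Lemma 3.3** *Let $a,q,\rho,\eta,\zeta$ be as in Lemma 3.2. There exists $k_0$ such that, for every $k\ge k_0$, there is a function $Y$ with the following properties.*

(i) *$Y$ is holomorphic near $\{|\sigma|\le\rho/2\}$, $\|Y\|\le2\eta$ on this disc, and $Y(0)=0$.*

(ii) *For every $\sigma\in\,]0,\rho/2]$, $Z(\sigma)=\zeta(\sigma)+Y(\sigma)$ belongs to $\mathcal X$ and*
$$\big\|Z(\phi(\sigma))-F(\sigma^q,Z(\sigma))-\sigma^qa\big\|\le\eta\,(50K)^{-k}\sigma^q. \tag{3.6}$$

*Proof.* Let $N=1/(20h)=k\lceil\log_2(50K)\rceil$. For $0\le j\le N$, let $\mathbb D_j$ be the closed disc with center $0$ and radius $\rho(1-10hj)$, and let $\|\cdot\|_j$ be the supremum norm on it. Thus $\mathbb D_N$ has radius $\rho/2$. Since $h\le1/120$, the map $\phi$ is holomorphic near the closed unit disc, on which

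$$|\phi(\sigma)-\sigma|\le2h|\sigma|^{K+1}. \tag{3.7}$$

Define $(\Delta W)(\sigma)=\sigma^{-q}\big(W(\phi(\sigma))-W(\sigma)\big)$.

Let $j<N$, let $W$ be holomorphic near $\mathbb D_j$, and let $\sigma\in\mathbb D_{j+1}$. The segment $[\sigma,\phi(\sigma)]$ lies in $\mathbb D_j$, at distance at least $8h\rho$ from its boundary. Cauchy's estimate, (3.7) and $K\ge q$ give
$$\|(\Delta W)(\sigma)\|\le2h|\sigma|^{K+1-q}\,\frac{\|W\|_j}{8h\rho}\le\frac{|\sigma|}{4\rho}\|W\|_j.$$
Hence $\Delta W$ is holomorphic near $\mathbb D_{j+1}$, and

$$(\Delta W)(0)=0,\qquad\|\Delta W\|_{j+1}\le\tfrac14\|W\|_j. \tag{3.8}$$

The points of $[\sigma,\phi(\sigma)]$ have modulus at least $|\sigma|/2$. By Lemma 3.2(ii), $\|\zeta'\|=O(|\sigma|^{q-K})$ on this segment. So there is a constant $C_1$, independent of $k$, such that

$$\|(\Delta\zeta)(\sigma)\|\le C_1h|\sigma|\qquad(\sigma\in\mathbb D_1\setminus\{0\}). \tag{3.9}$$

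In particular, $\Delta\zeta$ is holomorphic near $\mathbb D_1$ and vanishes at $0$. Choose $k_0$ so that $2C_1h\le\eta$ whenever $k\ge k_0$.

We now treat the lag as a displacement of the anchor. Starting from $b_0\equiv a$, define

$$Z_j(\sigma)=\zeta(\sigma)+G(\sigma,b_j(\sigma)),\qquad b_{j+1}=a-\Delta Z_j\qquad(0\le j<N). \tag{3.10}$$

We claim that $b_{j+1}$ is holomorphic near $\mathbb D_{j+1}$, that $b_{j+1}(0)=a$, and that

$$\|b_{j+1}-b_j\|_{j+1}\le2^{-j-1}\eta. \tag{3.11}$$

For $j=0$, this follows from (3.9), because $Z_0=\zeta$. Suppose that it holds up to $j-1$. Then $\|b_j-a\|_j\le\eta$, so $G(\cdot,b_j)$ is holomorphic near $\mathbb D_j$. The first two assertions follow from (3.8) and (3.9). Moreover,
$$\|b_{j+1}-b_j\|_{j+1}\le\tfrac14\|G(\cdot,b_j)-G(\cdot,b_{j-1})\|_j\le\tfrac12\|b_j-b_{j-1}\|_j.$$
This proves the claim. Since $0<\phi(\sigma)<\sigma$ for $\sigma>0$, the same induction and (3.2) show that each $b_j$ is real on the positive axis.

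Set $Y=G(\cdot,b_{N-1})$, so that $Z=Z_{N-1}$. Property (i) follows from Lemma 3.2(i). Let $\sigma\in\,]0,\rho/2]$ and $s=\sigma^q$. By (3.2), $Z(\sigma)=R(s,b_{N-1}(\sigma))$. Using (3.1) and (3.10), we obtain
$$Z(\phi(\sigma))=Z(\sigma)+s(\Delta Z)(\sigma)=F(s,Z(\sigma))+sa+s\big(b_{N-1}(\sigma)-b_N(\sigma)\big).$$
Now (3.6) follows from (3.11), since $2^{-N}\le(50K)^{-k}$. □

We also need two properties of the weights.

**Lemma 3.4**

(i) *$\sum_{j=0}^k|\theta_j|\le(25K)^k$.*

(ii) *If $\tau^{-1/q}\le\rho/6$ and $W$ is holomorphic near $\{|\sigma|\le\rho/2\}$, then*
$$\Big\|W(0)-\sum_{j=0}^k\theta_jW(\sigma_{M(k+j)})\Big\|\le2^{-k}\max_{|\sigma|=\rho/2}\|W(\sigma)\|.$$

*Proof.* (i) The number $x=K^{-1}\log\frac{2k+i}{2k+j}$ satisfies $\frac{|i-j|}{3kK}\le|x|\le\log\frac32$. Hence $|1-e^x|\ge\frac23|x|\ge\frac{2|i-j|}{9kK}$, and
$$\sum_{j=0}^k|\theta_j|\le\sum_{j=0}^k\frac{(9kK/2)^k}{j!\,(k-j)!}=\frac{(9kK)^k}{k!}\le(25K)^k.$$

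(ii) Put $\xi_j=\sigma_{M(k+j)}=\tau^{-1/q}(2+j/k)^{-1/K}$. Then $\theta_j=\prod_{i\ne j}\xi_i/(\xi_i-\xi_j)$, and the residue theorem gives
$$W(0)-\sum_{j=0}^k\theta_jW(\xi_j)=\frac1{2\pi\mathrm i}\oint_{|\sigma|=\rho/2}\frac{W(\sigma)}\sigma\prod_{j=0}^k\frac{\xi_j}{\xi_j-\sigma}\,d\sigma.$$
Since $\xi_j\le\rho/6$, each factor of the product has modulus at most $1/2$. □

We can now state the main result.

**Proposition 3.5** *Suppose that Assumption 3.1 holds, and let $q_0$ be given by Lemma 3.2. Let $a$ be any point at which the conclusion of that lemma holds, with constant $\overline s$; almost every point is of this kind. With the coefficients (3.3)-(3.4) and errors satisfying $\|e_n\|\le\delta$, let $\widehat z$ be generated by the routine*

$$\begin{array}{l}
z_0=a\\
\text{For }n=0,\ldots,2Mk-1\\
\quad\lfloor\ z_{n+1}=F(s_n,z_n)+s_na+e_n\\
\widehat z=\sum_{j=0}^k\theta_jz_{M(k+j)}.
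\end{array} \tag{3.12}$$

*Assume the following.*

(i) *$B$ is a linear operator such that $BR(s,a)$ converges to some $\widetilde y$ as $s\downarrow0$.*

(ii) *$q$ is a multiple of $q_0$, and $\tau\ge6^q/\overline s$.*

*Then there exist $C$ and $k_0$, independent of $\tau$, $k$ and the errors, such that*

$$(\forall k\ge k_0)\qquad\|B\widehat z-\widetilde y\|\le C\,2^{-k}+3\tau(25K)^k\|B\|\,\delta. \tag{3.13}$$

*Proof.* Let $k_0$ and $Z=\zeta+Y$ be given by Lemma 3.3. By (ii), $\sigma_n\le\tau^{-1/q}\le\rho/6$ for every $n$. Set $d_n=\|z_n-Z(\sigma_n)\|$. Lemma 3.2(ii) and the bound $\|Y\|\le2\eta$ show that $d_0\le C_2\tau^{\nu-1}$, where $C_2$ does not depend on $\tau$ or $k$.

For $n<2Mk$, we have $s_n\ge1/(3\tau)$. Therefore (3.5) and (3.6) yield
$$d_{n+1}\le(1-s_n)d_n+s_n\big(\eta(50K)^{-k}+3\tau\delta\big).$$
For $Mk\le n\le2Mk$, it follows that
$$d_n\le C_2\tau^{\nu-1}\exp(-\ell k\tau^{\nu-1}/3)+\eta(50K)^{-k}+3\tau\delta.$$
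When $x\ge1$ and $c\ge1$, we have $x\exp(-cx)\le\exp(-c)$. Also $\exp(-\ell k/3)\le(50K)^{-k}$. Hence $d_n\le(C_2+\eta)(50K)^{-k}+3\tau\delta$ in this range, and Lemma 3.4(i) gives

$$\Big\|\widehat z-\sum_{j=0}^k\theta_jZ(\sigma_{M(k+j)})\Big\|\le(C_2+\eta)2^{-k}+3\tau(25K)^k\delta. \tag{3.14}$$

By (i), the meromorphic function $B\zeta$ tends to $\widetilde y$ along the positive axis, so it has no pole at $0$. Thus $W=BZ$ is holomorphic near $\{|\sigma|\le\rho/2\}$, and $W(0)=\widetilde y$ because $Y(0)=0$. On the circle $|\sigma|=\rho/2$, we have $\|W\|\le\|B\|(\|\zeta\|+2\eta)$, a bound independent of $\tau$ and $k$. Lemma 3.4(ii) and (3.14) now give (3.13). □

For $T\colon\mathcal X\to\mathcal X$, let $\mathcal E_T(a;q,\tau,k)$ denote the output of (3.12) with $F(s,z)=(1-s)Tz$, $\nu=1$ and $e_n\equiv0$. This is the method (1.3). It uses $2\ell\tau k$ evaluations of $T$.

**Corollary 3.6** *Let $T\colon\mathcal X\to\mathcal X$ be nonexpansive and subanalytic, with $\operatorname{Fix}T\ne\varnothing$. For almost every $a$, there exist $q_0\ge1$ and $\overline s\in\,]0,1[$ such that, for every positive multiple $q$ of $q_0$ and every integer $\tau\ge6^q/\overline s$,*
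$$\|\mathcal E_T(a;q,\tau,k)-P_{\operatorname{Fix}T}\,a\|=O(2^{-k})\qquad(k\to+\infty).$$

*Proof.* Let $U$ be a closed ball of positive integer radius centered at a given fixed point. Since countably many such balls cover $\mathcal X$, it suffices to consider $a\in U$.

The operator $T$ maps $U$ into itself. The iterates therefore stay in $U$, and they are unchanged if $T$ is replaced by $T'=T\circ P_U$. This operator is nonexpansive and globally subanalytic, and $\operatorname{Fix}T'=U\cap\operatorname{Fix}T$.

For $F(s,z)=(1-s)T'z$, Browder's theorem [8] states that $R(s,b)\to P_{\operatorname{Fix}T'}\,b$ for every $b$. So Assumption 3.1 holds with $\nu=1$. Since $P_{\operatorname{Fix}T}\,a\in U$, the limit for $b=a$ is $P_{\operatorname{Fix}T}\,a$. We conclude by Proposition 3.5 with $B=\operatorname{Id}$. □

The parameters $q$ and $\tau$ need not be known in advance.

**Proposition 3.7** *Let $T$ be as in Corollary 3.6. Let $(q_i,\tau_i)_{i\ge1}$ be a sequence in which every pair of integers $q\ge1$, $\tau\ge2$ occurs infinitely often. Consider the routine*

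$$\begin{array}{l}
i=1\\
\text{For }j=1,2,\ldots\\
\left\lfloor\begin{array}{l}
k=2^j\\
u_j=\mathcal E_T(a;q_i,\tau_i,k),\quad u'_j=\mathcal E_T(a;q_i,\tau_i,2k)\\
\text{if }\|u_j-Tu_j\|+\|u_j-u'_j\|>2^{-k/2},\text{ then }i\leftarrow i+1.
\end{array}\right.
\end{array} \tag{3.15}$$

*For almost every $a$, there exist $\widetilde z\in\operatorname{Fix}T$ and $c>0$ with the following property. For all large $n$, if $j$ is the last stage completed within $n$ evaluations of $T$, then $\|u_j-\widetilde z\|\le\exp(-cn)$.*

*Proof.* Take $a$ and a pair $(q,\tau)$ as in Corollary 3.6. For this pair, the tested quantity is $O(2^{-k})$, so the pair is not rejected once $k$ is large. The pair occurs with arbitrarily large indices, and $j\ge i$ at the start of each stage. Hence $i$ is eventually constant.

For large $j$, we then have $u'_j=u_{j+1}$ and
$$\|u_j-Tu_j\|+\|u_j-u_{j+1}\|\le2^{-2^{j-1}}.$$
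Thus $(u_j)$ converges to some $\widetilde z\in\operatorname{Fix}T$, and $\|u_j-\widetilde z\|\le2\cdot2^{-2^{j-1}}$ for large $j$. Only finitely many pairs are used, so stages $1,\ldots,j+1$ take $O(2^j)$ evaluations in total. Therefore $n=O(2^j)$, and the result follows. □

**Remark 3.8**

(i) In (3.12), $\widehat z$ can be accumulated during the run. Only this sum, $a$ and $z_n$ are stored.

(ii) Extrapolation amplifies errors. By (3.13), the rate is preserved if $\delta=O((50K)^{-k})$. It thus suffices to evaluate $F$ with a fixed multiple of the number of digits wanted in the result.

## 4 Zeros of sums of subanalytic monotone operators

We now apply the method to the algorithm of [24], keeping its inertia parameters and a constant relaxation parameter.

**Proposition 4.1** *Let $\gamma>0$, $\lambda\in\,]0,2]$ and $(\varepsilon_i)_{1\le i\le m}\in[0,1[^m$. With the coefficients (3.3)-(3.4) for $\nu=1$, let $\widehat y$ be generated by the routine*

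$$\begin{array}{l}
\text{Initialization}\\
\quad\lfloor\ \boldsymbol t_0\in\boldsymbol{\mathcal H},\ \boldsymbol p_{-1}\in\boldsymbol{\mathcal H},\ y_0=Q\boldsymbol t_0\\
\text{For }n=0,\ldots,2Mk-1\\
\left\lfloor\begin{array}{l}
\text{For }i=1,\ldots,m\\
\quad\lfloor\ x_{i,n}=J_{\gamma(1-\varepsilon_i)A_i}\big((1-\varepsilon_i)t_{i,n}+\varepsilon_ip_{i,n-1}\big)\\
c_n=Q\boldsymbol x_n\\
\text{For }i=1,\ldots,m\\
\quad\left\lfloor\begin{array}{l}
t_{i,n+1}=(1-s_n)\big(t_{i,n}+\lambda(L_i(2c_n-y_n)-x_{i,n})\big)+s_nt_{i,0}\\
p_{i,n}=(1-s_n)x_{i,n}+s_np_{i,-1}
\end{array}\right.\\
y_{n+1}=(1-s_n)\big(y_n+\lambda(c_n-y_n)\big)+s_ny_0
\end{array}\right.\\
\widehat y=\sum_{j=0}^k\theta_jy_{M(k+j)}.
\end{array} \tag{4.1}$$

*Assume the following.*

(i) *Each $A_i$ is maximally monotone and subanalytic.*

(ii) *Problem (1.2) has a solution.*

*Then, for almost every $(\boldsymbol t_0,\boldsymbol p_{-1})$, there exist $q_0\ge1$, $\overline s\in\,]0,1[$ and a solution $\widetilde y$ to Problem (1.2) such that $\|\widehat y-\widetilde y\|=O(2^{-k})$ whenever $q$ is a multiple of $q_0$ and $\tau\ge6^q/\overline s$. Linear convergence to a solution also holds, for almost every initialization, if the parameters are selected by (3.15) applied to the operator (4.2) below.*

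*Proof.* Let $I=\{i\mid\varepsilon_i>0\}$. Endow $\mathcal X=\boldsymbol{\mathcal H}\times\prod_{i\in I}\mathcal H_i$ with the Hilbert norm
$$\Big(|||\boldsymbol t|||^2+\lambda\sum_{i\in I}\frac{\omega_i\varepsilon_i}{1-\varepsilon_i}\|p_i\|^2\Big)^{1/2}.$$
Writing $x_i=J_{\gamma(1-\varepsilon_i)A_i}((1-\varepsilon_i)t_i+\varepsilon_ip_i)$, with $p_i=0$ for $i\notin I$, define

$$T\big(\boldsymbol t,(p_i)_{i\in I}\big)=\Big(\boldsymbol t+\lambda\big(P(2\boldsymbol x-\boldsymbol t)-\boldsymbol x\big),\ (x_i)_{i\in I}\Big). \tag{4.2}$$

By [24, Lemma 3.2(iii)], $T$ is nonexpansive in this norm. The graph of each resolvent is the image of the graph of $A_i$ under a linear isomorphism. Hence $T$ is subanalytic.

At a fixed point, $p_i=x_i$ for $i\in I$. So $\boldsymbol u=(\boldsymbol t-\boldsymbol x)/\gamma$ satisfies $u_i\in A_ix_i$ for every $i$. The remaining equation $P(2\boldsymbol x-\boldsymbol t)=\boldsymbol x$ means that $\boldsymbol x\in\boldsymbol D$ and $\boldsymbol u\in\boldsymbol D^\perp$. The latter condition is equivalent to $\sum_i\omega_iL_i^*u_i\in E^\perp$. Since $\boldsymbol x=P\boldsymbol t=\boldsymbol LQ\boldsymbol t$, the point $Q\boldsymbol t$ solves (1.2). Conversely, a solution to (1.2) provides such a pair $(\boldsymbol x,\boldsymbol u)$, and $(\boldsymbol x+\gamma\boldsymbol u,(x_i)_{i\in I})$ is then a fixed point.

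By induction, $y_n=Q\boldsymbol t_n$ in (4.1). Thus (4.1) is (1.3) for the operator $T$, followed by the linear map $(\boldsymbol t,(p_i)_{i\in I})\mapsto Q\boldsymbol t$. The assertions follow from Corollary 3.6 and Proposition 3.7. □

## 5 Application to convex optimization without qualification

Suppose that (1.1) has a solution and that some $y\in E$ satisfies $L_iy\in\operatorname{ri}\operatorname{dom}f_i$ for every $i$. Then (1.1) is equivalent to (1.2) with $A_i=\partial f_i/\omega_i$ [24, Section 5], and Proposition 4.1 applies if these operators are subanalytic.

We now drop the relative interior condition. The primal and dual variables are then regularized at different speeds. For the influence of these relative speeds in semidefinite programming, see [28].

Set $\boldsymbol f(\boldsymbol x)=\sum_if_i(x_i)$, so that $\operatorname{prox}_{\boldsymbol f}\boldsymbol t=(\operatorname{prox}_{f_i/\omega_i}t_i)_{1\le i\le m}$. For an integer $r\ge1$, define

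$$F_r(s,\boldsymbol t)=(1-s^{1/r})P\boldsymbol x+(1-s)P^\perp(\boldsymbol t-\boldsymbol x),\qquad\boldsymbol x=\operatorname{prox}_{\boldsymbol f}\boldsymbol t. \tag{5.1}$$

The map $\boldsymbol t\mapsto P\boldsymbol x+P^\perp(\boldsymbol t-\boldsymbol x)$ is the nonexpansive Douglas-Rachford operator, in the form of Spingarn [27]. Since $s^{1/r}\ge s$, the map $F_r(s,\cdot)$ is $(1-s)$-Lipschitz continuous. Let $R_r$ be the associated solution of (3.1).

**Lemma 5.1** *Suppose that each $\partial f_i$ is globally subanalytic and that Problem (1.1) attains a finite minimum. Let $\widetilde y$ be the solution for which $|||\boldsymbol Ly|||$ is smallest. There exists $r_0$ such that, for every $r\ge r_0$ and every $\boldsymbol a\in\boldsymbol{\mathcal H}$,*
$$QR_r(s,\boldsymbol a)\to\widetilde y\quad\text{and}\quad sR_r(s,\boldsymbol a)\to\boldsymbol 0\qquad(s\downarrow0).$$

*Proof.* For $(\alpha,s)\in\,]0,1[^2$, let $\boldsymbol x(\alpha,s,\boldsymbol a)$ be the unique minimizer of

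$$\boldsymbol x\mapsto\boldsymbol f(\boldsymbol x)+\frac\alpha2|||P\boldsymbol x|||^2+\frac1{2s}|||P^\perp\boldsymbol x|||^2-\langle\langle sP\boldsymbol a+P^\perp\boldsymbol a\mid\boldsymbol x\rangle\rangle. \tag{5.2}$$

It is characterized by

$$\boldsymbol x=\operatorname{prox}_{\boldsymbol f}(\boldsymbol x+\boldsymbol u),\qquad\boldsymbol u=sP\boldsymbol a+P^\perp\boldsymbol a-\alpha P\boldsymbol x-s^{-1}P^\perp\boldsymbol x. \tag{5.3}$$

Hence it is a globally subanalytic function of $(\alpha,s,\boldsymbol a)$. When $\alpha=s^{1/r}$, substitution in (5.1) shows that $R_r(s,\boldsymbol a)=\boldsymbol x+\boldsymbol u$.

Let $\boldsymbol x_\alpha$ minimize $\boldsymbol f+\frac\alpha2|||\cdot|||^2$ over $\boldsymbol D$, and let $\widetilde{\boldsymbol x}=\boldsymbol L\widetilde y$. We have
$$|||\boldsymbol x_\alpha|||\le|||\widetilde{\boldsymbol x}|||,\qquad\boldsymbol f(\boldsymbol x_\alpha)\le\boldsymbol f(\widetilde{\boldsymbol x})+\tfrac\alpha2|||\widetilde{\boldsymbol x}|||^2.$$
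By lower semicontinuity, $\boldsymbol x_\alpha\to\widetilde{\boldsymbol x}$ as $\alpha\downarrow0$.

Fix $\alpha$, and let $s\downarrow0$ while $\boldsymbol a$ varies in a bounded set. Testing (5.2) at $\boldsymbol x_\alpha$ shows that its minimum is at most $\boldsymbol f(\boldsymbol x_\alpha)+\frac\alpha2|||\boldsymbol x_\alpha|||^2+o(1)$. Since $\boldsymbol f$ has an affine minorant, $\boldsymbol x(\alpha,s,\boldsymbol a)$ stays bounded and $P^\perp\boldsymbol x(\alpha,s,\boldsymbol a)\to\boldsymbol 0$. The last term of (5.2) then tends to $0$. So every cluster point belongs to $\boldsymbol D$ and minimizes $\boldsymbol f+\frac\alpha2|||\cdot|||^2$ there. Thus $\boldsymbol x(\alpha,s,\boldsymbol a)\to\boldsymbol x_\alpha$, uniformly for bounded $\boldsymbol a$. Being such a limit, $\alpha\mapsto\boldsymbol x_\alpha$ is globally subanalytic.

Let $\psi(\alpha)$ be the supremum of the numbers $s'\in\,]0,1[$ such that
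$$|||\boldsymbol x(\alpha,s,\boldsymbol a)-\boldsymbol x_\alpha|||\le\alpha\quad\text{whenever }0<s\le s'\text{ and }|||\boldsymbol a|||\le1/\alpha.$$
This function is positive and globally subanalytic. By (F1), there exists $r_0$ such that $\psi(\alpha)>\alpha^{r_0}$ for small $\alpha$.

Let $r\ge r_0$ and $\alpha=s^{1/r}$. Then $s<\psi(\alpha)$ for small $s$, so $\boldsymbol x=\boldsymbol x(\alpha,s,\boldsymbol a)$ tends to $\widetilde{\boldsymbol x}\in\boldsymbol D$. By (5.3),
$$PR_r(s,\boldsymbol a)=(1-\alpha)P\boldsymbol x+sP\boldsymbol a\to\widetilde{\boldsymbol x},\qquad sP^\perp R_r(s,\boldsymbol a)=sP^\perp\boldsymbol a-(1-s)P^\perp\boldsymbol x\to\boldsymbol 0.$$
Since $Q=QP$ and $Q\widetilde{\boldsymbol x}=\widetilde y$, both assertions follow. □

The dual part of $R_r(s,\boldsymbol a)$ may be unbounded. This is the reason for allowing a pole in Section 3.

**Proposition 5.2** *With the coefficients (3.3)-(3.4) for $\nu=2$, let $\widehat y$ be generated by the routine*

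$$\begin{array}{l}
\text{Initialization}\\
\quad\lfloor\ \boldsymbol t_0\in\boldsymbol{\mathcal H},\ y_0=Q\boldsymbol t_0\\
\text{For }n=0,\ldots,2Mk-1\\
\left\lfloor\begin{array}{l}
\text{For }i=1,\ldots,m\\
\quad\lfloor\ x_{i,n}=\operatorname{prox}_{f_i/\omega_i}t_{i,n}\\
c_n=Q\boldsymbol x_n\\
\text{For }i=1,\ldots,m\\
\quad\lfloor\ t_{i,n+1}=(1-s_n^{1/r})L_ic_n+(1-s_n)\big(t_{i,n}-x_{i,n}+L_i(c_n-y_n)\big)+s_nt_{i,0}\\
y_{n+1}=(1-s_n^{1/r})c_n+s_ny_0
\end{array}\right.\\
\widehat y=\sum_{j=0}^k\theta_jy_{M(k+j)}.
\end{array} \tag{5.4}$$

*Assume the following.*

(i) *Each $f_i$ is proper, lower semicontinuous and convex, and $\partial f_i$ is globally subanalytic.*

(ii) *Problem (1.1) attains a finite minimum.*

*Let $\widetilde y$ and $r_0$ be as in Lemma 5.1. For every $r\ge r_0$, there exists $q_0$ such that, for almost every $\boldsymbol t_0$, there exists $\overline s\in\,]0,1[$ with the following property. If $q$ is a multiple of $q_0$ and $\tau\ge6^q/\overline s$, then*
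$$(\forall k\ge k_0)\qquad\|\widehat y-\widetilde y\|\le C\,2^{-k},$$
*where $C$ and $k_0$ do not depend on $\tau$ or $k$.*

*Proof.* The map $F_r$ is continuous and globally subanalytic. By Lemma 5.1, it satisfies Assumption 3.1 with $\nu=2$. An induction shows that $y_n=Q\boldsymbol t_n$ and $\boldsymbol t_{n+1}=F_r(s_n,\boldsymbol t_n)+s_n\boldsymbol t_0$. We apply Proposition 3.5 with $B=Q$ and $\delta=0$. □

The test in (3.15) is not available here, since there may be no fixed point. Nevertheless, one sequence of parameters serves any countable family of problems, with an arbitrarily small loss in the rate. An example is the family of all solvable semidefinite programs with rational data.

**Corollary 5.3** *Consider a countable family of problems satisfying the assumptions of Proposition 5.2, and let $\beta_k\to+\infty$. There are parameters $(r_k,q_k,\tau_k)_{k\ge1}$, common to the whole family, with the following property. For each problem, almost every $\boldsymbol t_0$ and all large $k$, routine (5.4) performs at most $k\beta_k$ iterations and $\|\widehat y-\widetilde y\|\le2^{-k/2}$.*

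*Proof.* Number the problems, and put the standard Gaussian measure on each space of starting points. Given $j$, choose $r$ and then $q$ as in Proposition 5.2, simultaneously for the first $j$ problems.

For each of these problems, consider the set of $\boldsymbol t_0$ such that $\|\widehat y-\widetilde y\|\le2^{-k/2}$ for all $\tau,k\ge N$. These sets are closed, they increase with $N$, and their union has full measure. Choose $N\ge2$ so that each has measure at least $1-2^{-j}$, and take $\tau=N$.

Choose $k_j\ge N$, larger than $k_{j-1}$, such that $\beta_k\ge2M$ for all $k\ge k_j$. Use this triple $(r,q,\tau)$ for $k_j\le k<k_{j+1}$. The Borel-Cantelli lemma gives the conclusion. □

## 6 Connections with worst-case bounds and other methods

Halpern's iteration with $s_n=1/(n+2)$ has residual $O(1/n)$ for every nonexpansive operator with a fixed point [19]. This order is optimal in the worst case [22], even if derivatives are available [16]. There is no conflict with Corollary 3.6, because the hard operators in these lower bounds depend on the number of iterations. Our results show that no single subanalytic operator on a Euclidean space is that hard for all $n$.

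Extrapolation with coefficients computed from the iterates can solve affine problems in finitely many steps [10]. With prescribed coefficients, a linear rate is the best possible.

To state this, identify $\mathbb R^2$ with $\mathbb C$ and let $T_\vartheta$ be the multiplication by $(1+\exp(2\mathrm i\vartheta))/2$. This is the Douglas-Rachford operator of two lines at angle $\vartheta$. A *prescribed scheme* evaluates the operator at real affine combinations of $a$ and of the values already obtained, and returns such a combination. Its coefficients do not depend on $\vartheta$.

**Proposition 6.1** *Let $\kappa\in\,]0,1/2]$, and consider the angles $\vartheta\in\,]0,\pi/2]$ with $\sin\vartheta\ge\kappa$.*

(i) *For every prescribed scheme with $n$ evaluations, there is such an angle for which the output is at distance at least $\exp(-2\kappa n)\|a\|$ from the fixed point.*

(ii) *For all these angles and every $a$, the conclusion of Corollary 3.6 holds with $q_0=1$ and $\overline s=\kappa/2$.*

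*Proof.* (i) We use the classical Chebyshev argument. The output is $p(T_\vartheta)a$, where $p$ is a real polynomial of degree at most $n$ with $p(1)=1$. The quantity $|p((1+\exp(2\mathrm i\vartheta))/2)|^2$ is a polynomial of degree at most $n$ in $\sin^2\vartheta$, equal to $1$ at $0$. By the extremal property of Chebyshev polynomials, its maximum on $[\kappa^2,1]$ is at least
$$\Big(\frac{1-\kappa}{1+\kappa}\Big)^n\ge\exp(-4\kappa n).$$

(ii) Here $R(s,b)=s(\operatorname{Id}-T_\vartheta+sT_\vartheta)^{-1}b$. The operator $\operatorname{Id}-T_\vartheta$ is $\sin\vartheta$ times a rotation. Hence $R(s,\cdot)$ is holomorphic in $s$ for $|s|<\kappa$, and has norm at most $1$ for $|s|\le\kappa/2$. The conclusion of Lemma 3.2 therefore holds with the stated values, and Proposition 3.5 applies. □

With $q=1$ and $\tau=\lceil12/\kappa\rceil$, the method asymptotically spends $O(1/\kappa)$ evaluations per digit on this family. By (i), this is optimal among prescribed schemes up to an absolute constant.

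## 7 Examples

The examples below illustrate the scope of the results. We have not tested the method numerically, and the constants in (3.3) were chosen to keep the proofs short.

**A problem without an error bound.** Let $m=1$, $E=\mathbb R$, $L_1=\operatorname{Id}$, $\omega_1=1$ and $f_1=|\cdot|^3/3$. Without inertia or relaxation, the algorithm of [24] iterates $T=\operatorname{prox}_{f_1}$. From $z_0>0$, it produces $z_n=z_{n+1}+z_{n+1}^2$. Hence $1/z_{n+1}-1/z_n\to1$, and an error $\epsilon$ requires about $1/\epsilon$ iterations.

For $b>0$, a direct computation gives
$$R(\sigma^2,b)=x+x^2,\qquad x=\sigma\sqrt{b+\sigma^2/4}-\sigma^2/2.$$
By symmetry, the conclusion of Lemma 3.2 holds with $q_0=2$ at every $a\ne0$. With $q=2$ and $\tau$ large enough, (1.3) needs $O(\log(1/\epsilon))$ evaluations of the same operator.

**Image restoration.** The criterion of [24, Section 7] is the sum of a cubic data fidelity term, an $\ell_1$ norm of frame coefficients, and a box constraint. It is semialgebraic, has a minimizer, and satisfies the qualification condition. Proposition 4.1 therefore applies, whatever the blur and the frame.

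**A duality gap.** Consider the classical problem [29]
$$\underset{y\in\mathbb R^2}{\text{minimize}}\ \ y_1\quad\text{subject to}\quad\begin{pmatrix}0&y_1&0\\y_1&y_2&0\\0&0&1+y_1\end{pmatrix}\succeq0.$$
It has the form (1.1), with a linear function and the indicator function of a translated semidefinite cone. Its value $0$ is attained, whereas the dual value is $-1$. The associated inclusion (1.2) has no solution, but Proposition 5.2 applies.

## Appendix

The following statement is a form of the Puiseux theorem with parameters, due in the subanalytic setting to Pawłucki [23]. We derive the version that we need from (F2).

**Proposition A.1** *Let $g\colon\,]0,1[\,\times\mathbb R^d\to\mathbb R^{d'}$ be continuous and globally subanalytic. There is an integer $q\ge1$ such that, for almost every $a\in\mathbb R^d$, there exist $e\in\mathbb N$ and a function $H$ holomorphic near $(0,a)$ with*

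$$g(\sigma^q,b)=\sigma^{-e}H(\sigma,b) \tag{A.1}$$

*for all real $(\sigma,b)$ close to $(0,a)$ such that $\sigma>0$.*

*Proof.* Call a function, continuous or not, *regular* if it satisfies this conclusion. The integer $q$ can always be replaced by a multiple. Finitely many regular functions thus admit a common $q$, and we may assume that $d'=1$. Below, "locally" means for real $(\sigma,b)$ close to $(0,a)$ with $\sigma>0$.

Let $v$ be regular. We first show that, for almost every $a$, locally

$$\text{either}\quad v(\sigma^q,b)\equiv0\quad\text{or}\quad v(\sigma^q,b)=\sigma^pU(\sigma,b), \tag{A.2}$$

where $p\in\mathbb Z$ and $U$ is holomorphic near $(0,a)$ with $U(0,a)\ne0$. The points at which $v$ has a representation (A.1) are covered by countably many balls, on each of which a single representation is valid. If $H\not\equiv0$, its first nonzero Taylor coefficient in $\sigma$ is an analytic function of $b$, which vanishes only on a null subset of the ball. This proves (A.2). In particular, $v$ locally has a constant sign.

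Next we show that every term is regular. Coordinates and constants are regular, and so are sums and products of regular functions. By (A.2), the inverse of a regular function is regular. Its $j$-th root is locally either zero or, once $\sigma$ is replaced by $\sigma^j$, equal to $\sigma^pU(\sigma^j,b)^{1/j}$ with $U(0,a)>0$. So the root is regular too.

Let $\varphi$ be a restricted analytic function and let $v_1,\ldots,v_j$ be regular. Apply (A.2) to the functions $v_i$ and $v_i\pm1$. For almost every $a$, one of two cases occurs.

- Some $|v_i|$ is locally larger than $1$. Then $\varphi(v_1,\ldots,v_j)$ is locally zero.
- All $|v_i|$ are locally at most $1$. By (A.2), each $v_i(\sigma^q,b)$ then extends holomorphically near $(0,a)$, with a value in $[-1,1]$ at that point. The composition with $\varphi$ therefore extends holomorphically as well.

By induction, all terms are regular.

Finally, extend $g$ by zero and let $v_1,\ldots,v_l$ be the terms given by (F2). For almost every $a$, there is a set $V=\,]0,\rho[\,\times\{b\mid\|b-a\|<\eta\}$ on which, in the variables $(\sigma,b)$, each $v_i$ has the form (A.1) and each difference $v_i-v_j$ vanishes either everywhere or nowhere. Since $g$ is continuous, the sets $\{g=v_i\}$ are closed in $V$. They cover $V$, and any two of them are equal or disjoint. As $V$ is connected, $g$ coincides on $V$ with one of the $v_i$. □
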